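# Almost Optimal Storage for Linear Stochastic Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the payoffs of a linear bandit have finite variances, the $d$ numbers $\sum_t y_tx_t$ suffice to predict any future arm as well as the whole history does. We ask what replaces them when only moments of order $1+\epsilon$ are bounded, with $\epsilon\in(0,1)$. We prove that no estimate of the parameter does. Any summary of the payoffs that preserves the optimal accuracy in every direction needs $\Omega(d^{\frac{1+\epsilon}{2\epsilon}})$ bits, even if the past arms are available for free. For $\epsilon\le 1/\sqrt5$, an algorithm based on truncation and random rounding matches this bound, and the entire trade-off between storage and accuracy, up to polylogarithmic factors. Summaries made of running sums are polynomially larger: they need $d^{1/\epsilon-o(1)}$ sums. A one-pass algorithm attains this exponent whenever $1/\epsilon$ is an odd integer.

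## 1 Introduction

In linear stochastic bandits, an arm is a vector in $\mathbb R^d$, and its expected payoff is its inner product with an unknown parameter. Payoffs collected on some arms therefore predict arms that have not yet been offered. With finite variances, this transfer is cheap. For arms chosen in advance, the least-squares estimate (LSE) has the optimal order of error in every direction, so the payoffs can be discarded once it is computed.

Financial returns and network delays may have infinite variances. Following Bubeck et al. (2013) and Medina and Yang (2016), Shao et al. (2018) studied linear bandits whose payoffs have bounded $(1+\epsilon)$-th moments (LinBET). Their two algorithms store very different things. MENU keeps a few running sums. TOFU keeps every payoff, because the level at which a payoff is truncated depends on the direction being estimated.

Shao et al. list this storage as a cost of TOFU. Yet the history has real value: truncating it afresh gives the minimax error for any direction named later (Proposition 1). This raises the question:

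*How much of a heavy-tailed history must be kept to predict every future arm as well as the whole history does?*

**Our Results.** The answer is a power of $d$ whose exponent is unbounded as the tails get heavier. Put $q=1+1/\epsilon$. We say that a summary has *loss* $A$ if its error in each direction is at most $A$ times the minimax rate for the full history.

- For every $\epsilon\in(0,1)$, loss $A$ requires $\Omega\big(d+(d/A^{q+2})^{q/2}\big)$ bits. Consequently, every estimator of the parameter loses a power of $d$ in some direction.
- The algorithm TART matches this bound for all $A$, up to polylogarithmic factors, when $\epsilon\le1/\sqrt5$. This includes the whole range $\epsilon<1/3$ in which more than $d^2$ bits are needed. For larger $\epsilon$, our upper bound is polynomial in $d$ but does not match.
- For every $\epsilon\in(0,1)$, a summary that is linear in the payoffs, as in MENU, needs $d^{1/\epsilon-o(1)}$ sums to reach polylogarithmic loss. The algorithm MEAT has constant loss with $d^{1/\epsilon}$ sums when $1/\epsilon$ is odd.

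For example, at $\epsilon=1/5$ the optimal storage is about $d^3$ bits, whereas about $d^5$ running sums are necessary and sufficient.

## 2 Preliminaries and Related Work

### 2.1 Notations

Let $p=1+\epsilon$, so that $1/p+1/q=1$ and $q>2$. Positive constants $c,C$ depend only on $\epsilon$ unless stated otherwise. We write $\mathbb E_{t-1}$ for expectation given the past. For $A\ge1$, we put
$$D=d/A^{q+2}.$$

For $0<|\mu|\le1/2$, the *spike* $S(\mu)$ equals $\frac12\operatorname{sgn}(\mu)(2|\mu|)^{1-q}$ with probability $(2|\mu|)^q$, and is zero otherwise. We set $S(0)=0$. Then $\mathbb ES(\mu)=\mu$ and $\mathbb E|S(\mu)|^p\le2^{-p}$. This is the two-point payoff of Bubeck et al. (2013) and Shao et al. (2018), with a scale adapted to its mean.

### 2.2 Learning Setting

A *log* is a matrix $X\in\mathbb R^{T\times d}$ of rank $d\ge2$. Its rows are nonzero arms $x_1,\dots,x_T$, fixed before the payoffs are drawn. A payoff law is *admissible* if, for some $\theta_*$,
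$$\mathbb E_{t-1}y_t=x_t^\top\theta_*,\qquad \mathbb E_{t-1}|y_t|^p\le1 .$$
This is the raw-moment condition of LinBET, normalized to one. Our lower bounds use only independent payoffs.

The *width* of a direction $v\in\mathbb R^d$ is
$$W(v)=\min\{\|u\|_p:X^\top u=v\}=\max\{v^\top\theta:\|X\theta\|_q\le1\}.$$
Standard arguments, recalled in Appendix A, identify it as the minimax error.

**Proposition 1.** *Fix $X$ and $v$. From all the payoffs, $v^\top\theta_*$ can be estimated within $5W(v)\log^{1/q}(2/\delta)$ with probability $1-\delta$. Conversely, every estimator errs by at least $W(v)/4$ with probability at least $3/8$ under some admissible law.*

**Definition 1 (Summary).** An encoder maps $(X,y)$ to a message. A decoder maps $X$, the message and a direction $v$ to a number $\hat\mu(v)$. They may share randomness. The summary has *loss $A$ at level $\delta$* if, for every $v$ and every admissible law,
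$$\Pr\big(|\hat\mu(v)-v^\top\theta_*|>A\,W(v)\big)\le\delta .$$
The default level is $1/4$. A *linear summary with $M$ sums* has message $Uy$, where $U\in\mathbb R^{M\times T}$ is determined by $X$.

Only information about the payoffs is charged, since the decoder knows the past arms.

### 2.3 Related Work

Existing methods for LinBET either reduce the history to a parameter estimate or use the raw payoffs once the arms of interest are known. MENU and the one-pass Huber method of Wang et al. (2025) are of the first kind. Xue et al. (2020) truncate the history separately for each candidate arm. Tajdini et al. (2025), building on Camilleri et al. (2021), estimate each active arm robustly and fit one vector to the results. We borrow that fitting step. Tajdini et al. (2026) determine the minimax error in the covariance norm, a criterion that a single vector can meet. Weights of minimal $\ell_p$ norm go back to Blattberg and Sargent (1971).

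The closest storage bound is due to Li et al. (2019). They show that approximating the function $\theta\mapsto\|X\theta\|_q$ takes $\widetilde\Theta(d^{q/2})$ bits. Their bound concerns storing $X$, which is free here. Our first lower bound shares their use of nearly orthogonal vectors, and its entropy argument is a variant of the one for the index problem (Kremer et al., 1999).

TART uses the change of density of Lewis (1978), the level sets and nets of Bourgain et al. (1989), and random sparsification in the manner of Maurey. Linear summaries correspond to norming subspaces, which are related to the uniform approximation property of $L_q$ (see Johnson and Schechtman, 2001). Our bound for them uses the localization of weighted polynomials (Mhaskar and Saff, 1984). We know of no earlier bounds for the problem in Definition 1.

## 3 Lower Bounds

We first allow arbitrary encoders and decoders, with no limit on computation.

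**Theorem 1 (Lower Bound for Summaries).** *For all $d\ge2$ and $A\ge1$, there is a log of length polynomial in $d$ and $A$ on which every summary with loss $A$ uses at least $c\,(d+D^{q/2})$ bits.*

The log consists of $s\approx A^q$ blocks of nearly orthogonal arms, and $\theta_*$ points along one hidden arm in each block. The other arms have small nonzero means, but these means are carried by spikes that are unlikely to occur. The encoder therefore sees uniformly random signs. Only the later query reveals which $s$ signs mattered. Appendix B proves the theorem and its two corollaries.

**Corollary 1 (No Optimal Parameter Estimate).** *For all large $d$, there is a log on which every rule $\hat\mu(v)=v^\top\hat\theta(X,y)$ has loss at least*
$$c\,\big(d^{q/2-1}/\log d\big)^{\frac{2}{q(q+2)}}=\widetilde\Omega\Big(d^{\frac{\epsilon(1-\epsilon)}{(1+\epsilon)(1+3\epsilon)}}\Big).$$

**Corollary 2 (Regret after a Log).** *Let $D\ge C$. Suppose the log is followed by $T'$ rounds on a new decision set $\{x,x'\}$ whose gap is at least $2A\,W(x-x')$. Greedy play from a summary with loss $A$ at level $\delta$ has zero regret in these rounds with probability $1-\delta$.*

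*In contrast, there is a log on which any learner that keeps at most $cD^{q/2}$ bits before seeing the new set has expected regret at least $(T')^{1/p}/30$ on some such instance.*

**Remark 1.** The order $(T')^{1/p}$ is the minimax regret for two arms with no history at all. Below the storage threshold, the log loses its worst-case value.

Running sums satisfy a stronger bound, even when they are stored with infinite precision.

**Theorem 2 (Lower Bound for Linear Summaries).** *For every $\gamma>0$ there is $\kappa=\kappa(\epsilon,\gamma)>0$ with the following property. For all large $d$, some log of length at most $d^{1/\kappa}$ admits no linear summary with loss $d^\kappa$ and at most $d^{1/\epsilon-\gamma}$ sums.*

The exponent comes from polynomials under the Gaussian measure. A polynomial of degree $\ell$ can put its $L_q$ mass near $\sqrt{2q\ell}$. One of degree $k$ has almost no $L_p$ mass beyond $\sqrt{2pk}$. For the second to detect the first, we need roughly $k\ge(q/p)\ell=\ell/\epsilon$. In many variables, this ratio of degrees becomes an exponent of the dimension. The proof is in Appendix C.

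## 4 Algorithms and Upper Bounds

We give one algorithm for each lower bound: **me**dian of **a**rm **t**ensors (MEAT), and **t**runcation **a**nd **r**ounding of **t**ails (TART).

### 4.1 MEAT and Storage

**Description of MEAT.** The optimal weights for any direction have the form $u_t=\operatorname{sgn}(x_t^\top\vartheta)|x_t^\top\vartheta|^{q-1}$. When $q$ is even, they are polynomials in $x_t$. It is then enough to replace the vector sums of MENU by tensor sums.

> **Algorithm 1 (MEAT).** Each $x_t$ is played $k$ times, with payoffs $y_{t,1},\dots,y_{t,k}$.
> 1. Maintain $G=\sum_tx_t^{\otimes q}$, and $B_j=\sum_ty_{t,j}x_t^{\otimes(q-1)}$ for $j\le k$.
> 2. Given $v$, let $\vartheta$ minimize the convex function $\frac1q\langle G,\vartheta^{\otimes q}\rangle-v^\top\vartheta$.
> 3. Return the median over $j$ of $\langle B_j,\vartheta^{\otimes(q-1)}\rangle$.

**Theorem 3 (Analysis for the MEAT Algorithm).** *Let $1/\epsilon$ be an odd integer. With $k=1$, MEAT is a linear summary with $d^{1/\epsilon}$ sums and loss $16$ on every log. With independent payoffs and $k\ge8\log(1/\delta)$, it has loss $16k^{1/q}$ at level $\delta$ on the repeated log.*

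**Remark 2.** MEAT makes one pass, and it needs nothing about the past arms beyond $G$. By Theorem 2, its exponent is optimal among linear summaries. The short proof is in Appendix D.

### 4.2 TART and Storage

**Description of TART.** Lewis's theorem gives a positive probability vector $w$ on $\{1,\dots,T\}$ with the following property. Put $\phi_\theta(t)=w_t^{-1/q}x_t^\top\theta$. Then the space $E=\{\phi_\theta:\theta\in\mathbb R^d\}$ has an $L_2(w)$-orthonormal basis $e_1,\dots,e_d$ with $\sum_ie_i(t)^2=d$ for every $t$.

Here and in Appendix E, norms and inner products of functions are taken with respect to $w$. Thus $\|\phi_\theta\|_q=\|X\theta\|_q$, and $\|\phi\|_\infty\le\sqrt d\|\phi\|_2$ on $E$. With $Y_t=w_t^{1/p}y_t$ and $\phi_*=\phi_{\theta_*}$,
$$\mathbb E_{t-1}Y_t=w_t\phi_*(t),\qquad\mathbb E_{t-1}|Y_t|^p\le w_t.\tag{1}$$

Let $\mathcal H$ be the set of powers of two in $[1/2,\sqrt d]$, and let $\mathcal G_0=\{g\in E:\|g\|_2\le A\}$. Every direction reduces to a combination of simple tests.

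**Lemma 1 (Decomposition of Directions).** *There are finite families $\mathcal G_h$, $h\in\mathcal H$, determined by $X$ and $A$, such that:*

1. *Each $g\in\mathcal G_h$ equals $h^{q-1}a_g$, where $a_g\in\{0,\pm1\}^T$ and $w(\operatorname{supp}g)\le(2/h)^q$.*
2. *$\log|\mathcal G_h|\le Cd\log d/(Ah)^2$.*
3. *For each $v$, there are $g_0,\dots,g_d\in\mathcal G_0\cup\bigcup_h\mathcal G_h$ and reals $\lambda_i$ with $\sum_i|\lambda_i|\le CW(v)\log d$, such that $v^\top\theta=\sum_i\lambda_i\langle g_i,\phi_\theta\rangle$ for all $\theta$.*

When $h$ is large, there are few tests, and one fitted vector serves them all. When $h$ is small, we truncate so strongly that the remaining noise is small for all tests at once. This creates a large bias. We cancel it with a sparse, unbiased rounding of the discarded tails.

Fix a $1$-net $\Phi$, in $L_q$, of $\{\phi\in E:\|\phi\|_q\le T\}$, with $|\Phi|\le(3T)^d$. This ball contains $\phi_*$, because $|x_t^\top\theta_*|\le1$.

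> **Algorithm 2 (TART).**
>
> *Encoding.* Store the $d$ sums $\sum_te_i(t)Y_t\mathbf 1\{|Y_t|\le d^{-1/2}\}$ and all pairs $(t,Y_t)$ with $|Y_t|>d^{-1/2}$, to precision $1/(dT)$. Then, for each $h\in\mathcal H$:
> 1. Set $\Lambda=A\max\{1,D/h^2\}^{1/(q-2)}$, $\tau=\Lambda^{1-q}$ and $Z=h^{q-1}Y$.
> 2. Set $Z_t^\circ=Z_t\mathbf 1\{|Z_t|\le\tau\}$ and $Z_t^\bullet=Z_t\mathbf 1\{\tau<|Z_t|\le1\}$.
> 3. Over $\phi_h\in\Phi$ and $\beta\in\mathbb R^T$ with $|\beta_t|\le\Lambda h^qw_t$, minimize $\max_{g\in\mathcal G_h}|a_g^\top(Z^\circ+\beta)-\langle g,\phi_h\rangle|$. Store $\phi_h$.
> 4. If $h^2\ge D$, set $\tilde\rho_h=0$. Otherwise, round each entry of $\rho=Z^\bullet-\beta$ to an adjacent multiple of $A^2/\Lambda$, independently and without bias. Store the result $\tilde\rho_h$.
>
> *Decoding.* Estimate $\langle g,\phi_*\rangle$ by $\langle g,\phi_h\rangle+a_g^\top\tilde\rho_h$ if $g\in\mathcal G_h$, and by $\sum_t\operatorname{clip}_{[-A,A]}(g(t)Y_t)$ if $g\in\mathcal G_0$. Combine these estimates with the coefficients of Lemma 1.

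If the message would exceed the length stated below, the encoder sends a default message.

**Theorem 4 (Analysis for the TART Algorithm).** *Let $\epsilon\in(0,1)$, $A\ge1$, $\delta\le1/4$ and $L=\log(d/\delta)$. On every log, TART has loss $CAL^2$ at level $\delta$ and uses at most*
$$C\Big(d+D^{\max\{q/2,\;2/(q-2)\}}\Big)L^2\log T\quad\text{bits}.$$

The proof is in Appendix E.

**Remark 3.** The maximum equals $q/2$ exactly when $\epsilon\le1/\sqrt5$. In this range, Theorems 1 and 4 show that the worst-case storage for loss $A$ is
$$\widetilde\Theta\Big(d+\big(d/A^{q+2}\big)^{q/2}\Big).$$
TART compresses a completed log, and we do not claim that it runs in polynomial time.

The table compares the guarantees at level $1/4$. Its first three rows are what earlier techniques give.

| summary | storage | loss |
|---|---|---|
| all payoffs, truncated for each direction | $T$ reals | $O(1)$ |
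| LSE with Lewis weights | $d$ reals | $O(d^{1/2-1/q})$ |
| one vector fitted on a net of directions | $d$ reals | $O(d^{1/q})$ |
| TART, $\epsilon\le1/\sqrt5$ | $\widetilde O(d)$ bits | $\widetilde O\big(d^{\frac{q-2}{q(q+2)}}\big)$ |
| TART, $\epsilon\le1/\sqrt5$ | $\widetilde O(d^{q/2})$ bits | $O(\log^2d)$ |
| MEAT, $1/\epsilon$ odd | $d^{q-1}$ sums | $16$ |

## 5 Conclusion

Without a variance, a heavy-tailed history holds more than any parameter estimate can retain. Preserving its accuracy takes at least $d^{(1+\epsilon)/(2\epsilon)}$ bits, or about $d^{1/\epsilon}$ running sums. We matched the first bound for $\epsilon\le1/\sqrt5$ and the second for odd $1/\epsilon$. The exact exponents for other values of $\epsilon$ remain open, as does a one-pass algorithm with the storage of TART.

## References

- R. Blattberg and T. Sargent. Regression with non-Gaussian stable disturbances: some sampling results. *Econometrica*, 1971.
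- J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- A. Erdélyi et al. *Higher Transcendental Functions*, vol. II, 1953.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- W. B. Johnson and G. Schechtman. Finite dimensional subspaces of $L_p$. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.
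- A. M. Medina and S. Yang. No-regret algorithms for heavy-tailed linear bandits. *ICML*, 2016.
- H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. *Trans. AMS*, 1984.
- R. O'Donnell. *Analysis of Boolean Functions*, 2014.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
- H. Shao, X. Yu, I. King and M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.
- A. Tajdini, J. Scarlett and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables. *Ann. Math. Statist.*, 1965.
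- J. Wang, Y.-J. Zhang, P. Zhao and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419, 2025.
- B. Xue, G. Wang, Y. Wang and L. Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. *IJCAI*, 2020.

## Appendix A. Proof of Proposition 1

We use Freedman's (1975) inequality in the following form. Suppose $\xi_t$ is adapted, $|\xi_t|\le R$ and $\sum_t\mathbb E_{t-1}\xi_t^2\le V$. Then, with probability at least $1-2e^{-z}$,
$$\Big|\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\Big|\le\sqrt{2Vz}+2Rz.\tag{2}$$

Suppose $\sum_t\mathbb E_{t-1}|Z_t|^p\le B$, and let $\bar Z_t$ be $Z_t$ truncated or clipped at $\pm\tau$. The total bias is at most $B\tau^{1-p}$, and (2) applies with $V=B\tau^{2-p}$. With the same probability,
$$\Big|\sum_t(\bar Z_t-\mathbb E_{t-1}Z_t)\Big|\le B\tau^{1-p}+\sqrt{2B\tau^{2-p}z}+2\tau z.\tag{3}$$
For the upper bound, scale $v$ so that $W(v)=1$. Take $Z_t=u_ty_t$ with optimal weights $u$, and set $z=\log(2/\delta)$ and $\tau=z^{-1/p}$.

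The lower bound uses a *two-point argument*. Suppose that, under both $\theta$ and $-\theta$, the input of an estimator takes one common value with probability at least $3/4$. Any output is at distance at least $|v^\top\theta|$ from one of $\pm v^\top\theta$. So under one of the two laws, the error is at least $|v^\top\theta|$ with probability at least $3/8$.

Choose $\theta$ with $\|X\theta\|_q=1/4$ and $v^\top\theta=W(v)/4$. Use independent payoffs $y_t=S(\pm x_t^\top\theta)$. They all vanish with probability at least $1-2^{-q}>3/4$. ∎

## Appendix B. Proof of Theorem 1 (Lower Bound for Summaries)

**The term $d$.** Repeat each basis vector $\lceil(2A)^q\rceil$ times, so that its width is at most $1/(2A)$. Draw $\theta_*$ uniformly from $\{\pm1\}^d$ and use noiseless payoffs. The message reveals each sign with probability at least $3/4$, so it has at least $cd$ bits by Fano's inequality. We may now assume that $D$ exceeds a large constant.

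**The log.** Set
$$s=\lceil(4A)^q\rceil,\qquad m=\lfloor d/s\rfloor,\qquad n=\Big\lfloor\frac{(m/q)^{q/2}}{400s}\Big\rfloor\ge cD^{q/2}.$$
Draw $2n$ independent uniform vectors $a_i$ from $\{\pm m^{-1/2}\}^m$. Khintchine's inequality gives $\mathbb E|a_i^\top a_j|^q\le(q/m)^{q/2}$ for $i\neq j$. Fix a draw in which the sum over pairs is at most its mean. By Markov's inequality, we can keep $n$ of the vectors so that
$$\sum_{j\ne i}|a_i^\top a_j|^q\le4n(q/m)^{q/2}\le\frac1{100s}\qquad\text{for every }i.\tag{4}$$

Split the first $sm$ coordinates into $s$ blocks, and let $x_{k,j}$ be $a_j$ placed in block $k$. The log consists of these $sn$ arms and a basis of their orthogonal complement. The latter arms always pay zero.

**The payoffs and the query.** Draw $I\in\{1,\dots,n\}^s$, $\sigma\in\{\pm1\}^s$ and $\zeta\in\{\pm1\}$ uniformly and independently. Put
$$\theta_*=\frac12\sum_k\sigma_kx_{k,I_k},\qquad v=\zeta\sum_k\sigma_kx_{k,I_k}.$$
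Let $y_{k,I_k}=\sigma_k/2$. For $j\ne I_k$, let
$$y_{k,j}=\xi_{k,j}/2+S(x_{k,j}^\top\theta_*),$$
with independent uniform signs $\xi_{k,j}$ and independent spikes. For each $(I,\sigma)$, this law is admissible by Minkowski's inequality. By (4), a spike occurs with probability at most $1/100$.

We have $v^\top\theta_*=\zeta s/2$ and $AW(v)\le As^{1/p}\le s/4$. A summary with loss $A$ therefore identifies $\zeta$ with probability at least $3/4$.

**The information bound.** We claim that any guess of $\zeta$ from $v$ and an $M$-bit message $\Pi$ is correct with probability at most
$$0.51+\sqrt{M/(2n)}.\tag{5}$$
Condition on the randomness of the encoder and decoder. Delete the spikes, which changes probabilities by at most $0.01$. Now $Z=2y$ is uniform on $\{\pm1\}^{s\times n}$ and independent of $I$. Moreover, $\sigma=Z_I:=(Z_{k,I_k})_k$.

The $n$ simultaneous cyclic shifts of $I$ partition the entries of $Z$, and each shift is uniformly distributed. Subadditivity of entropy, measured in bits, gives
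$$n\,\mathsf H(Z_I\mid\Pi,I)\ge\mathsf H(Z\mid\Pi)\ge sn-M .$$
By Pinsker's inequality, $(\Pi,I,Z_I)$ is within total variation $\sqrt{M/(2n)}$ of $(\Pi,I,\sigma')$, where $\sigma'$ is independent and uniform. The guess is a function of $(\Pi,I,\zeta Z_I)$, whereas $(\Pi,I,\zeta\sigma')$ is independent of $\zeta$. This proves (5), and hence $M\ge n/9$. ∎

**Proof of Corollary 1.** Suppose that $\hat\theta$ has loss $A$ on this log. Let $N_i$ be the integer nearest to $d\hat\theta_i/\sqrt m$. Since $\sqrt m\,v\in\{0,\pm1\}^d$, the integer $\sqrt m\,v^\top N$ is within $d/2$ of $d\,v^\top\hat\theta$. With probability at least $3/4$, it therefore has sign $\zeta$ and absolute value below $ds$.

The residues of the $N_i$ modulo $2ds$ then determine $\zeta$, and they take $O(d\log d)$ bits. By (5), $D^{q/2}\le Cd\log d$. This is false for the value of $A$ in the corollary when its constant is small. ∎

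**Proof of Corollary 2.** For the first claim, query $x-x'$.

For the second, let $\Delta=\frac12(100T')^{-1/q}$ and offer the arms $\pm2\Delta v/s$. Their means are $\pm\zeta\Delta$, and the gap condition follows from $AW(v)\le s/4$. Use spikes as their payoffs. With probability at least $0.99$, all $T'$ new payoffs vanish.

If $M\le n/50$, then (5) shows that each round selects the better arm with probability at most $0.62$. The expected regret is thus at least $0.38\cdot2\Delta T'\ge(T')^{1/p}/30$. ∎

## Appendix C. Proof of Theorem 2 (Lower Bound for Linear Summaries)

Fix $\gamma\in(0,1/4)$. Constants in this appendix may depend on $\gamma$.

Let $H_j$ be the orthonormal Hermite polynomials for the standard Gaussian measure, and put $\psi_j(s)=H_j(s)e^{-s^2/4}$. We use three classical facts (Erdélyi et al., 1953, Chapter 10). Cramér's inequality says that the $\psi_j$ are uniformly bounded. Since $\int\psi_j^2=\sqrt{2\pi}$, they are also uniformly bounded in $L_q(ds)$. The generating function and Mehler's formula give, for $0<\rho<1$,
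$$e^{-\alpha^2/2}\sum_j\frac{\alpha^j}{\sqrt{j!}}\psi_j(s)=e^{-(s-2\alpha)^2/4},\qquad
\sum_j\rho^j\psi_j(s)^2\le\frac{e^{-(1-\rho)s^2/4}}{\sqrt{1-\rho^2}}.\tag{6}$$

**Lemma 2.** *For every $\eta>0$, there are integers $\ell\ge2$, $k\ge(1-\gamma)(q-1)\ell$ and $K\ge\max\{k,\ell\}$, a polynomial $P$ of degree at most $\ell$, and $R\in\operatorname{span}(H_k,\dots,H_K)$, such that $\|P\|_q=1$ and $\|P-R\|_q<\eta$ in Gaussian $L_q$.*

*Proof.* Let $\ell\to\infty$, and set
$$k=\lceil(1-\gamma)(q-1)\ell\rceil,\qquad\alpha=\sqrt{(1-\gamma/3)\ell},\qquad t_1=\sqrt{2q(1-2\gamma/3)\ell}.$$
Define
$$P(t)=e^{-\alpha^2/2}\sum_{j\le\ell}\frac{\alpha^j}{\sqrt{j!}}H_j\big(t\sqrt{2/q}\big).$$
The coefficients omitted from (6) are square roots of Poisson probabilities. The first tends to zero, and successive ratios are at most $\sqrt{1-\gamma/3}$. Their sum therefore tends to zero.

Hence $P(t)e^{-t^2/(2q)}$ differs by $o(1)$ in $L_q(dt)$ from a fixed Gaussian bump translated to $\alpha\sqrt{2q}$. Since $\alpha\sqrt{2q}-t_1\to\infty$, the norm $\|P\|_q$ has a positive limit, while $\|P\mathbf 1_{t<t_1}\|_q\to0$.

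Now let $\deg Q<k$ and $\|Q\|_p\le1$. With $s=t\sqrt{2/p}$, write
$$Q(t)e^{-t^2/(2p)}=\sum_{j<k}c_j\psi_j(s).$$
Hölder's inequality gives $|c_j|\le C$. For $t\ge t_1$ and large $\ell$, we have $s^2\ge4(1+\gamma/4)k$. Fix $\rho<1$ with $\log(1/\rho)\le(1+\gamma/8)(1-\rho)$. On this range, (6) yields
$$\sum_{j<k}\psi_j(s)^2\le C\rho^{-k}e^{-(1-\rho)s^2/4}\le Ce^{-cs^2}.$$
So $\|Q\mathbf 1_{t\ge t_1}\|_p\le C\sqrt k\,e^{-ck}$. Hölder's inequality on the two half-lines now gives $\sup_Q|\langle Q,P\rangle|\to0$.

By Hahn–Banach, some $b$ with $\|b\|_q=o(1)$ has the same first $k$ Hermite coefficients as $P$. Polynomials are dense in Gaussian $L_q$, so by approximating $b$ and correcting these $k$ coefficients we may take $b$ to be a polynomial. Put $R=P-b$ and normalize. ∎

**Passing to the cube.** Apply Lemma 2 with $\eta=8^{-1/\gamma}$. On $\{\pm1\}^n$ with the uniform measure, replace $H_j$ by the Krawtchouk polynomial
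$$\binom nj^{-1/2}\sum_{|J|=j}\prod_{i\in J}z_i.$$
This is a polynomial in $n^{-1/2}\sum_iz_i$ whose coefficients converge to those of $H_j$, by the three-term recurrence. Apply the central limit theorem, with convergence of moments, and normalize. For all large $n$, we obtain $f_0=r_0+b_0$ with
$$\deg f_0\le\ell,\qquad\deg r_0\le K,\qquad\|f_0\|_q=1,\qquad\|b_0\|_q\le\eta.$$
Every Fourier coefficient of $r_0$ is at most $C_1n^{-k/2}$ in absolute value, where $C_1\geq 1$ does not depend on $n$. Fix $n$ so large that also
$$4C_1(q-1)^{K/2}\le n^{\gamma k/2},\qquad2n^{\ell/2}\le2^{n/q}.\tag{7}$$

**Taking tensor powers.** Expand $f=(r_0+b_0)^{\otimes m}$. Let $b$ collect the terms with more than $\gamma m$ factors $b_0$, and put $r=f-b$. Then
$$\|f\|_q=1,\qquad \|b\|_q\le4^m\eta^{\gamma m}=2^{-m},\qquad \deg r\le Km.$$
Also $\max|\hat r|\le2^m(C_1n^{-k/2})^{(1-\gamma)m}$. By (7),
$$(q-1)^{Km/2}\max|\hat r|\le2^{-m}n^{-(1-2\gamma)km/2}.\tag{8}$$

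The log has one row for each of the $T=2^{nm}$ points of the product cube. Its columns are the characters of degree at most $\ell$ in each of the $m$ blocks. There are $d_0^m\le n^{\ell m}$ columns, where $d_0=\sum_{j\le\ell}\binom nj$. Every translate $f_\omega(z)=f(\omega z)$ lies in their span, and $\|f_\omega\|_\infty\le n^{\ell m/2}$.

**Finding an invisible parameter.** Suppose that $U$ has $M\le n^{(1-2\gamma)km}$ rows, and let $F$ be its row space. Write $u^{\le Km}$ for the part of $u$ of degree at most $Km$. Let $\Pi$ be the orthogonal projection onto $\{u^{\le Km}:u\in F\}$.

For every $u$, we have $\mathbb E_\omega\langle u,r_\omega\rangle^2=\sum_J\hat u(J)^2\hat r(J)^2$. Summing over an orthonormal basis of the range of $\Pi$ shows that some $\omega$ satisfies $\|\Pi r_\omega\|_2\le\sqrt M\max|\hat r|$.

Hypercontractivity gives $\|u^{\le Km}\|_2\le(q-1)^{Km/2}\|u\|_p$ (O'Donnell, 2014, Chapter 9). Together with (8), this shows that for all $u\in F$,
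$$|\langle u,f_\omega\rangle|\le|\langle u,b_\omega\rangle|+|\langle u^{\le Km},\Pi r_\omega\rangle|\le2^{1-m}\|u\|_p.$$
By Hahn–Banach, there is $\beta$ with $\|\beta\|_q\le2^{1-m}$ and $U(f_\omega-\beta)=0$.

**The payoffs.** Put $\lambda=2^{m-3}T^{-1/q}$. Then $\sum_z|2\lambda\beta(z)|^q\le2^{-q}$, and $\lambda\|f_\omega\|_\infty\le1/8$ by (7). Hence the two laws
$$y_z=\pm\big[\lambda(f_\omega-\beta)(z)+S(\lambda\beta(z))\big]$$
are admissible. Their parameters $\pm\theta$ satisfy $\|X\theta\|_q=2^{m-3}$ in the unnormalized norm. Under either law, $Uy=0$ with probability greater than $3/4$.

By duality, some $v$ has $W(v)=1$ and $v^\top\theta=2^{m-3}$. The two-point argument of Appendix A shows that the loss is at least $2^{m-3}$.

For general $d$, take the largest $m$ with $d_0^m\le d$. Give each remaining coordinate one arm that pays zero. We have shown that loss below $c\,d^{1/\log_2d_0}$ requires at least $c\,d^{(1-2\gamma)(1-\gamma)/\epsilon}$ sums. Since $\gamma$ was arbitrary, the theorem follows. ∎

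## Appendix D. Proof of Theorem 3 (Analysis for the MEAT Algorithm)

Put $u_t=(x_t^\top\vartheta)^{q-1}$. The first-order condition in Step 2 is $X^\top u=v$. Moreover,
$$v^\top\vartheta=\|X\vartheta\|_q^q=\|u\|_p\|X\vartheta\|_q,$$
so $\|u\|_p=W(v)$.

The error of the $j$-th estimate is $\sum_tu_t(y_{t,j}-x_t^\top\theta_*)$. For martingale differences, the von Bahr–Esseen inequality states that $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$. The error thus has $p$-th moment at most $2(2W(v))^p$. It exceeds $16W(v)$ with probability at most $2\cdot8^{-p}\le1/4$.

For independent payoffs, Hoeffding's inequality shows that the median fails with probability at most $e^{-k/8}$. Finally, the width for the repeated log is $k^{-1/q}W(v)$. ∎

## Appendix E. Proof of Theorem 4 (Analysis for the TART Algorithm)

### E.1 Proof of Lemma 1

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any norm on $\mathbb R^d$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\Gamma\|/\varrho)^2)$ balls of radius $\varrho$, where $\Gamma$ is a standard Gaussian vector.

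Let $r=\lceil C_0\log d\rceil$ with $C_0$ large. Since $\sum_ie_i^2\equiv d$, we have $\mathbb E\|\sum_i\Gamma_ie_i\|_r\le\sqrt{rd}$. Hence the set
$$\mathcal B=\{\phi\in E:\|\phi\|_q\le1,\ \|\phi\|_2\le1/A\}$$
contains an $(h/8)$-net $\mathcal N_h$ in $L_r$ with $\log|\mathcal N_h|\le Cd\log d/(Ah)^2$. Define
$$\mathcal G_h=\big\{h^{q-1}\operatorname{sgn}(\phi')\mathbf 1\{|\phi'|>h/2\}:\phi'\in\mathcal N_h\big\}.$$
Property 2 holds by construction. Property 1 follows from Markov's inequality.

For property 3, take $\phi\in E$ with $\|\phi\|_q=1$. We find a test $g$ with $\langle g,\phi\rangle\ge c/\log d$. If $\|\phi\|_2>1/A$, take $g=A\phi/\|\phi\|_2\in\mathcal G_0$.

Otherwise $\phi\in\mathcal B$ and $|\phi|\le\sqrt d$. The set $\{|\phi|\le1/2\}$ contributes at most $1/4$ to $\|\phi\|_q^q$. Therefore some $h\in\mathcal H$ satisfies
$$h^q\,w\{|\phi|>h\}\ge c/\log d.$$
Let $\phi'\in\mathcal N_h$ approximate $\phi$, and let $g$ be its test. The set $\{|\phi-\phi'|>h/4\}$ has measure at most $2^{-r}$, and on it $|g\phi|\le d^{q/2}$. Off this set, $g\phi\ge0$, and $g\phi\ge h^q$ wherever $|\phi|>h$. Thus
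$$\langle g,\phi\rangle\ge c/\log d-2d^{q/2}2^{-r}\ge c/(2\log d).$$

View the tests as functionals on $E$. By the separation theorem, their symmetric convex hull contains $c/(2\log d)$ times the unit ball of the dual of $(E,\|\cdot\|_q)$. The functional $\phi_\theta\mapsto v^\top\theta$ has dual norm $W(v)$. Carathéodory's theorem gives a representation with $d+1$ tests. ∎

### E.2 Accuracy

Fix $v$. Its $d+1$ tests do not depend on the payoffs. By Lemma 1, it suffices to estimate each $\langle g,\phi_*\rangle$ within $CAL$. Here and in E.3 we use $O(d)$ events, each of which fails with probability at most $\delta/(Cd)$.

**Tests in $\mathcal G_0$.** Such a test satisfies $\|g\|_\infty\le A\sqrt d$, so clipping does not affect the terms with $|Y_t|\le d^{-1/2}$. The sum of these terms is a linear combination of the $d$ stored sums. All other terms are stored individually. The decoder can thus evaluate its estimate with rounding error at most $2A$.

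Since $\|g/A\|_p\le1$, we may apply (3) to $g(t)Y_t/A$ with $B=\tau=1$. The resulting error is at most $CAL$.

**Tests in $\mathcal G_h$.** Put $\nu_t=h^qw_t$. By (1) and Lemma 1,
$$\mathbb E_{t-1}|Z_t|^p\le\nu_t,\qquad\sum_t|a_g(t)|\nu_t\le2^q,\qquad\sum_ta_g(t)\mathbb E_{t-1}Z_t=\langle g,\phi_*\rangle .$$
Let $K=A^2\Lambda^{q-2}=\max\{A^q,d/(Ah)^2\}\ge1$. The parameters satisfy
$$\log|\mathcal G_h|\le CKL,\qquad\tau^{1-p}=\Lambda,\qquad\tau^{2-p}K=A^2,\qquad\tau K=A^2/\Lambda\le A.$$

Define $\beta_t^*=\mathbb E_{t-1}(Z_t-Z_t^\circ)$, so that $|\beta_t^*|\le\Lambda\nu_t$. Apply (2) to $a_g(t)Z_t^\circ$ with $V=2^q\tau^{2-p}$, $R=\tau$ and $z=CKL$. A union bound over $\mathcal G_h$ gives
$$\max_{g\in\mathcal G_h}\big|a_g^\top(Z^\circ+\beta^*)-\langle g,\phi_*\rangle\big|\le CAL.\tag{9}$$
Because $\|g\|_p\le2^{q-1}$, replacing $\phi_*$ by its nearest point in $\Phi$ adds only a constant. The minimizer in Step 3 therefore satisfies
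$$\max_{g\in\mathcal G_h}\big|a_g^\top(Z^\circ+\beta)-\langle g,\phi_h\rangle\big|\le CAL.\tag{10}$$

*Case $h^2\ge D$.* Here $\Lambda=A$, so $|a_g^\top(\beta-\beta^*)|\le2^{q+1}A$. Comparing (9) and (10) gives $|\langle g,\phi_h-\phi_*\rangle|\le CAL$.

*Case $h^2<D$.* For the fixed test $g$, inequality (3) with threshold $1$ gives
$$|a_g^\top(Z^\circ+Z^\bullet)-\langle g,\phi_*\rangle|\le CL.$$
Combining this with (10), and recalling that $\rho=Z^\bullet-\beta$, we obtain
$$\big|\langle g,\phi_h\rangle+a_g^\top\rho-\langle g,\phi_*\rangle\big|\le CAL.\tag{11}$$

It remains to control the rounding. We have
$$|Z_t^\bullet|\le1,\qquad\mathbb E_{t-1}|Z_t^\bullet|\le\Lambda\nu_t,\qquad\mathbb E_{t-1}|Z_t^\bullet|^2\le\nu_t,\qquad |\beta_t|\le\Lambda\nu_t.$$
Also $\sum_t\nu_t=h^q\ge2^{-q}$. Two applications of (2) yield
$$\sum_t|a_g(t)\rho_t|\le C\Lambda L,\qquad\sum_t|\rho_t|\le C\Lambda h^qL.\tag{12}$$

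Write $\kappa=A^2/\Lambda\le A$. Given the payoffs, the rounding errors are independent and centered. They are bounded by $\kappa$ and have variances at most $\kappa|\rho_t|$. By (2) and (12),
$$|a_g^\top(\tilde\rho_h-\rho)|\le C\sqrt{\kappa\Lambda}\,L+C\kappa L\le CAL.$$
Together with (11), this gives the required accuracy. Summing over the tests with the coefficients of Lemma 1 gives loss $CAL^2$.

### E.3 Storage

The conditional probabilities of the events $|Y_t|>d^{-1/2}$ sum to at most $d^{p/2}\le d$. By (2), at most $C(d+L)$ of these events occur. By Markov's inequality, $\max_t|Y_t|\le Cd/\delta$. Each of the $d$ stored sums has absolute value at most $T$. This part of the message thus takes $C(d+L)\log(T/\delta)$ bits.

Each $\phi_h$ takes $\lceil d\log_2(3T)\rceil$ bits.

For $h^2<D$, let $N$ be the sum of the absolute entries of the integer vector $\tilde\rho_h/\kappa$. Given the payoffs, $N$ is a nonnegative constant plus a sum of independent Bernoulli variables, and its mean is $\sum_t|\rho_t|/\kappa$. By (2) and (12),
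$$N\le CL\,h^q(\Lambda/A)^2=CL\,h^q(D/h^2)^{2/(q-2)}.$$
The right side is monotone in $h$, so it is bounded by its values at $h=1/2$ and $h=\sqrt D$. Hence
$$N\le CL\,D^{\max\{q/2,\;2/(q-2)\}}.$$
The integer vector is a sum of $N$ signed basis vectors, so it takes $O(N\log T)$ bits. Summing over the $O(\log d)$ values of $h$ completes the proof. ∎
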